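# On the Error Exponent of Linear Programming Decoding of Codes from Projective Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error exponents of linear programming (LP) decoding and of maximum-likelihood (ML) decoding for the binary LDPC codes from the planes $\operatorname{PG}(2,q)$, as $q=2^s\to\infty$. The channel is the AWGNC, the BSC, or the BEC, with raw error or erasure probability $q^{-g+o(1)}$ for a fixed $g>1$. On the AWGNC and the BSC the two exponents agree if and only if $g\ge2$, and no other parity-check matrix gives a better LP exponent. On the BEC they always agree. For the AWGNC with $g>2$, and for the BEC, the ratio of the two error probabilities tends to one. The main tool is a structure theorem that holds for every pseudo-codeword of these Tanner graphs.

## 1 Introduction

Let $q\triangleq2^s$ and $n\triangleq q^2+q+1$, and let $\mathbf H$ be the line-point incidence matrix of the projective plane $\operatorname{PG}(2,q)$. The binary code $\mathcal C$ with parity-check matrix $\mathbf H$ is the type-I PG-LDPC code of [1]. Its codewords are the point sets that meet every line in an even number of points. Its minimum distance is $q+2$ and is attained by the hyperovals.

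Vontobel and Smarandache [2] studied the pseudo-codewords of $\mathbf H$ in order to understand LP decoding [3] of this code; see also [4, 5, 6]. For small $q$, the minimal pseudo-codewords that are not codewords were found to have pseudo-weight well above $q+2$. This *pseudo-weight spectrum gap* was taken as a sign that LP decoding is nearly as good as ML decoding. Xia and Fu [7] proved that this is so when $q$ is fixed and the signal-to-noise ratio tends to infinity. Neither the gap nor this limit says how small the noise has to be, because that depends on how many pseudo-codewords there are. In this paper we answer the question for large $q$.

We write $P,Q$ for points, $\ell$ for lines, and $\mathbf 1_A$ for the characteristic vector of a point set $A$. For a function $f$ on the points we put $f(A)\triangleq\sum_{P\in A}f(P)$. Also, $x_+\triangleq\max\{x,0\}$, $x^-\triangleq\max\{-x,0\}$, and $L\triangleq\ln q$. Asymptotic notation refers to $q\to\infty$ with all other parameters fixed.

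**Definition 1** ([3, 8])**.** The *fundamental cone* $\mathcal K(\mathbf H)$ consists of the real vectors $\omega$ with
$$
\omega_P\ge0\quad\text{and}\quad \omega_P\le\omega(\ell\setminus P)\qquad\text{for all lines }\ell\text{ and all }P\in\ell. \tag{1}
$$
Its elements are the *pseudo-codewords*, and those that span an edge are *minimal*. For another parity-check matrix $\mathbf H'$ of $\mathcal C$, the cone $\mathcal K(\mathbf H')$ is defined with the supports of the rows in place of the lines. The AWGNC pseudo-weight of $\omega\neq\mathbf 0$ is $w_{\rm p}(\omega)\triangleq\|\omega\|_1^2/\|\omega\|_2^2$. □

Summing (1) over the lines through $P$ gives the known bound
$$
\omega_P\le\|\omega\|_1/(q+2), \tag{2}
$$
and hence $w_{\rm p}(\omega)\ge q+2$.

The rate of $\mathcal C$ tends to one, so the noise has to decrease with $q$. By symmetry we may assume that the zero codeword is sent [3].

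**Definition 2.** Fix $g>1$. The scaled log-likelihood ratios $\lambda_P$ are independent and distributed as follows.

- Additive white Gaussian noise channel (AWGNC): $\lambda_P$ is Gaussian with mean $1$ and variance $1/(2gL)$, that is, $E_s/N_0=g\ln q$.
- Binary symmetric channel (BSC): $\lambda_P=-1$ with probability $q^{-g}$, and $\lambda_P=1$ otherwise.
- Binary erasure channel (BEC): $\lambda_P=0$ with probability $q^{-g}$, and $\lambda_P=1$ otherwise.

We count ties as errors. Thus $P_{\rm ML}$ is the probability that $\langle\mathbf x,\lambda\rangle\le0$ for some non-zero codeword $\mathbf x$, and $P_{\rm LP}$ is the probability that $\langle\omega,\lambda\rangle\le0$ for some non-zero $\omega\in\mathcal K(\mathbf H)$. A probability of the form $q^{-\mathsf Eq+o(q)}$ is said to have *exponent* $\mathsf E$. □

Our main result (Ths. 8 and 11) is that for every $g>1$ the exponents exist and take the following values.

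| Channel | ML decoding | LP decoding |
|---|---|---|
| AWGNC | $g$ | $\min\{\,g,\ 2(\sqrt g-1)(\sqrt g+\sqrt{g-1})\,\}$ |
| BSC | $g/2$ | $\min\{\,g/2,\ g-1\,\}$ |
| BEC | $g$ | $g$ |

In each minimum the two terms cross at $g=2$. For $1<g<2$, LP decoding on the AWGNC and the BSC therefore fails $q^{\Theta(q)}$ times as often as ML decoding. We show that this remains true for every parity-check matrix of $\mathcal C$. In the other direction, $P_{\rm LP}/P_{\rm ML}\to1$ on the AWGNC for $g>2$ and on the BEC for $g>1$ (Th. 15). A block contains $q^{2-g+o(1)}$ raw errors on average. So on the AWGNC and the BSC, LP decoding catches up with ML decoding at the noise level where uncoded transmission begins to work.

To our knowledge these exponents were not known. The upper bounds on the LP error probability in [9, 10, 11] concern Tanner graphs of bounded degree with large girth or good expansion, whereas our graphs have degree $q+1$ and girth six. Our lower bounds start from the completion of an error pattern introduced in [2]; related arguments appear in [12, 13]. The hard part is the matching upper bound, which must account for all pseudo-codewords although even the hyperovals have not been classified. For this we borrow from the container method [14, 15, 16] the idea of describing a set by a small sample. That method was used in [17, 18] to count arcs in finite planes.

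Sec. 2 contains the structure theorem for pseudo-codewords. In Sec. 3 we derive the exponents, and in Sec. 4 we study the ratio $P_{\rm LP}/P_{\rm ML}$. Sec. 5 lists what remains open.

## 2 The Structure of Pseudo-Codewords

We show that the part of a pseudo-codeword that exploits the geometry of the plane comes from a short list. An arbitrary set of $q$ points can be chosen in $q^{q+o(q)}$ ways, so a list of length $q^{o(q)}$ is short on our scale.

We use the identities $\mathbf H\mathbf H^{\mathsf T}=\mathbf H^{\mathsf T}\mathbf H=q\mathbf I+\mathbf J$, where $\mathbf J$ is the all-one matrix. If $v$ is a real function on the lines, $V(P)\triangleq\sum_{\ell\ni P}v(\ell)$, and $\overline V$ is the mean of $V$, they give
$$
\sum_P\big(V(P)-\overline V\big)^2\le q\sum_\ell v(\ell)^2. \tag{3}
$$
The same holds with points and lines exchanged.

Let $C_0(\mathbb R_+^k)$ be the space of continuous functions on $[0,\infty)^k$ that vanish at infinity, with the supremum norm. For $\Psi$ in this space and a map $\varphi$ from the points to $[0,1]^k$, define the local and global averages
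$$
\Psi[P]\triangleq\frac1{q+1}\sum_{\ell\ni P}\Psi\big(\varphi(\ell\setminus P)\big),\qquad
\overline\Psi\triangleq\frac1n\sum_\ell\Psi\big(\varphi(\ell)\big).
$$
The *exceptional set* is $I_\xi(\Psi,\varphi)\triangleq\{P:|\Psi[P]-\overline\Psi|>\xi\}$.

**Lemma 3.** *Fix $k$, $C$, $\xi>0$, and a compact set $\mathcal F\subset C_0(\mathbb R_+^k)$. Let $\Psi$ range over $\mathcal F$ and let $\varphi$ range over the maps with $\sum_P\|\varphi(P)\|_1\le Cq$. Then the sets $I_\xi(\Psi,\varphi)$ have size $O(q)$, uniformly in $\Psi$ and $\varphi$, and there are only $q^{o(q)}$ distinct such sets.*

*Proof:* We first bound the size. The family $\mathcal F$ is uniformly bounded and uniformly equicontinuous. By (3), the average of $\Psi(\varphi(\ell))$ over the lines through $P$ is within $\xi/2$ of $\overline\Psi$ for all but $O(q)$ points $P$. Replacing $\varphi(\ell)$ by $\varphi(\ell\setminus P)$ changes this average by at most $\xi/2$, unless $\|\varphi(P)\|_1$ exceeds a positive constant. The latter happens for $O(q)$ points.

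To count the sets, fix $\eta>0$. The functions $x\mapsto e^{-\langle t,x\rangle}$ with $t\in(0,\eta)^k$ span a dense subspace of $C_0(\mathbb R_+^k)$. Indeed, if a finite signed measure annihilates them, then its Laplace transform vanishes on $(0,\eta)^k$. By analyticity the transform vanishes on $(0,\infty)^k$, so the measure is zero, and density follows from the Hahn–Banach theorem. By compactness there is a finite list of functions
$$
\Psi'(x)=\sum_{i=1}^m c_i\,e^{-\langle t_i,x\rangle},\qquad t_i\in(0,\eta)^k,
$$
independent of $q$, such that every $\Psi\in\mathcal F$ is within $\xi/10$ of one of them.

Given $\Psi$ and $\varphi$, take such a $\Psi'$. Let the variables $U_Q$ be independent and uniform on $[0,1]$, and put
$$
Y\triangleq\{Q:U_Q\le\eta\|\varphi(Q)\|_1\},\qquad
Y_i\triangleq\{Q:U_Q\le1-e^{-\langle t_i,\varphi(Q)\rangle}\}\subseteq Y.
$$
Let $f_i(P)$ be the fraction of the lines $\ell\ni P$ for which $\ell\setminus P$ misses $Y_i$. For fixed $P$ and $i$, these $q+1$ events are independent and have probabilities $e^{-\langle t_i,\varphi(\ell\setminus P)\rangle}$. By Hoeffding's inequality, with probability $1-o(1)$ every $f_i(P)$ is within $q^{-1/3}$ of its mean. Moreover, $|Y|\le2\eta Cq$ with probability at least $1/2$. Fix an outcome with both properties. Then
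$$
\Big|\sum_ic_if_i(P)-\Psi[P]\Big|\le\frac\xi{10}+o(1)\qquad\text{for all }P.
$$

Let $z$ be a multiple of $\xi/10$ within $\xi/10$ of $\overline\Psi$, and put $I'\triangleq\{P:|\sum_ic_if_i(P)-z|>\xi/2\}$. For large $q$,
$$
I_\xi(\Psi,\varphi)\subseteq I'\subseteq I_{\xi/4}(\Psi,\varphi).
$$
The set $I'$ is determined by $\Psi',z,Y,Y_1,\dots,Y_m$, for which there are at most $(n+1)^{2\eta Cq}2^{O(q)}$ choices. By the first paragraph, $I'$ has $2^{O(q)}$ subsets. Hence there are at most $q^{4\eta Cq+o(q)}$ exceptional sets. Since $\eta$ was arbitrary, the lemma follows. □

**Corollary 4.** *For every fixed $C$, the code $\mathcal C$ has $q^{o(q)}$ codewords of weight at most $Cq$.*

*Proof:* Choose $\Psi\in C_0(\mathbb R_+)$ equal to $1$ at the odd integers up to $2C$ and to $0$ at the other non-negative integers. Let $\varphi=\mathbf 1_X$ be a codeword with $|X|\le Cq$. Then $\overline\Psi=0$, and $\Psi[P]=0$ for $P\notin X$. If $P\in X$, then every line through $P$ contains an odd number of further points of $X$, and at most $q/2$ of these lines contain more than $2C$ of them. So $\Psi[P]\ge1/2$. Thus $X=I_{1/4}(\Psi,\varphi)$, and Lemma 3 applies. □

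**Theorem 5.** *Fix $0<\varepsilon<1$. For large $q$ there is a family $\mathcal S$ of $q^{o(q)}$ point sets, each of size $O(q)$, with the following property. For every $\omega\in\mathcal K(\mathbf H)$ with $\|\omega\|_1=q$ there are numbers $u,b\in[0,1]$ and a partition of the points into sets $S\in\mathcal S$, $R$, and $B$ such that*

*(a) $\omega_P\le u+b$ for all $P\in S\cup R$;*

*(b) $\omega(B)\ge bq$ and $\sum_{P\in B}\omega_P^2\le\varepsilon q$;*

*(c) $\sum_{P\in S}\min\{\omega_P,u\}\ge(u-\varepsilon)q$.*

In words, components of size $u+b$ must be supported by a diffuse background $B$ of mass $bq$ and by a skeleton $S$ of mass about $uq$. The skeleton comes from a short list. The remaining points $R$ may lie anywhere.

*Proof:* Put
$$
\eta\triangleq\frac\varepsilon4,\qquad\delta\triangleq\frac{\eta^4}4,\qquad K\triangleq\Big\lceil\frac1{\delta\eta}\Big\rceil,\qquad\xi\triangleq\frac{\eta^2\delta^K}{8K^2}.
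$$
By (2), all components of $\omega$ are less than $1$. Let $T$ consist of $\lceil\eta q\rceil$ points with the largest components, and let $y\triangleq\min_{P\in T}\omega_P$. Define
$$
B_0\triangleq\{P\notin T:\omega_P\le\delta\},\quad B\triangleq T\cup B_0,\quad b\triangleq\omega(B_0)/q,\quad u\triangleq(y-b)_+.
$$
Outside $B$ we have $\omega_P\le y\le u+b$, which gives (a). Also $\sum_{P\in B}\omega_P^2\le|T|+\delta q\le\varepsilon q$, which gives (b). It remains to divide the at most $q/\delta$ points outside $B$ into $S$ and $R$.

*Step 1: the deficit of a line.* For any such division put
$$
\varphi(P)\triangleq\big(\mathbf 1_T(P),\ \min\{\omega_P,u\}\mathbf 1_S(P),\ \omega_P\mathbf 1_{B_0}(P),\ \mathbf 1_R(P)\big).
$$
Then $\sum_P\|\varphi(P)\|_1\le(2+1/\delta)q$. For $x\in\mathbb R_+^4$ and $0\le j\le K$ define
$$
\Delta(x)\triangleq(1-|x_1-1|)_+\big(u-x_2-(x_3-b)_+\big)_+,\qquad
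\Psi_j(x)\triangleq\Delta(x)\,(1-|x_4-j|)_+.
$$
These functions take values in $[0,1]$. As $j$ and $(u,b)\in[0,1]^2$ vary, the $\Psi_j$ form a compact subset of $C_0(\mathbb R_+^4)$.

We call $\Delta(\varphi(\ell))$ the *deficit* of $\ell$. It vanishes unless $|\ell\cap T|=1$. The number $\Psi_j(\varphi(\ell))$ equals the deficit if $|\ell\cap R|=j$ and is zero otherwise.

A line that misses $R$ has no deficit. To see this, let $|\ell\cap T|=1$, $\ell\cap R=\emptyset$, and $x=\varphi(\ell)$. If some point of $\ell\cap S$ has $\omega_P\ge u$, then $x_2\ge u$. Otherwise $x_2=\omega(\ell\cap S)$, and (1), applied at the point of $T$, gives $x_2+x_3\ge y$. Hence $x_2+(x_3-b)_+\ge u$ in both cases. Therefore $\overline{\Psi_0}=0$ for every division.

*Step 2: the choice of $S$.* Start with $S=\emptyset$. Call a point of $R$ exceptional if it lies in $I_\xi(\Psi_j,\varphi)$ for some $j<K$. While more than $\xi q$ points are exceptional, move all of them to $S$ and update $\varphi$. This stops after at most $1/(\delta\xi)$ rounds.

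The final $S$ is contained in a union of at most $K/(\delta\xi)$ of the sets counted in Lemma 3. Let $\mathcal S$ consist of all subsets of all such unions. This family does not depend on $\omega$, and it has $q^{o(q)}$ members, each of size $O(q)$.

*Step 3: the final deficit is small.* For $P\in R$ and $\ell\ni P$ we have $\Psi_j(\varphi(\ell\setminus P))=\Psi_{j+1}(\varphi(\ell))$. Summing over these incidences gives, for $j<K$,
$$
(j+1)\,n\,\overline{\Psi_{j+1}}=(q+1)\sum_{P\in R}\Psi_j[P]\le(q+1)\Big(\frac q\delta\big(\overline{\Psi_j}+\xi\big)+\xi q\Big).
$$
So $\overline{\Psi_{j+1}}\le(\overline{\Psi_j}+2\xi)/\delta$, and by induction $\overline{\Psi_j}\le2j\xi\delta^{-j}$. The lines with at most $K$ points of $R$ therefore have total deficit at most $2K^2\xi\delta^{-K}n=\eta^2n/4\le\eta q|T|$.

Each point of $T$ is on at most $|R|/K\le\eta q$ lines with more than $K$ points of $R$. Hence the total deficit of all lines is at most $2\eta q|T|$.

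*Step 4: proof of (c).* At least $|T|(q+2-|T|)\ge(1-\eta)q|T|$ lines meet $T$ exactly once. On each of them, $x=\varphi(\ell)$ satisfies
$$
u\le\Delta(x)+x_2+(x_3-b)_+. \tag{4}
$$
A point of $S$ lies on at most $|T|$ of these lines. The mean of $x_3$ over all lines is $q(q+1)b/n\le b$, and $\sum_{P\in B_0}\omega_P^2\le\delta q$. So (3) and the Cauchy–Schwarz inequality give $\sum_\ell(x_3-b)_+\le q\sqrt{\delta n}\le\eta q|T|$. Summing (4), we obtain
$$
(1-\eta)uq|T|\le3\eta q|T|+|T|\sum_{P\in S}\min\{\omega_P,u\},
$$
which implies (c). □

**Example 6.** For a scaled hyperoval, (a)–(c) hold with $S$ the hyperoval, $u=q/(q+2)$, and $b=0$. At the other extreme is the completion from [2] of an arbitrary set $F$ of $q$ points, which equals $1$ on $F$ and $1/q$ elsewhere. After scaling, (a)–(c) hold with $S=\emptyset$, $R=F$, $u=0$, and $b\approx1/2$. We will see that the error exponent is attained at one of the extremes $b=0$ and $u=0$. □

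## 3 Bounds on the Error Probability

The following quantities let us treat the three channels together.

| Channel | $\theta$ | $c(t)$ | $t_0$ | $t_*$ |
|---|---|---|---|---|
| AWGNC | $1-1/\sqrt g$ | $t-t^2/(4g)$ | $2g$ | $2g+2\sqrt{g^2-g}$ |
| BSC | $1$ | $\min\{t,g-t\}$ | $g/2$ | $g-1$ |
| BEC | $1$ | $\min\{t,2g-t\}$ | $g$ | $g$ |

On $[0,2t_0]$ the function $c$ is concave, $1$-Lipschitz, and symmetric about $t_0$, and $0\le c(t)\le t$. The exponents announced in Sec. 1 are
$$
\mathsf E_{\rm ML}\triangleq c(t_0),\qquad\mathsf E_{\rm LP}\triangleq\min\{c(t_0),\theta t_*\}.
$$
Both are at most $g$.

**Lemma 7.** *For each of the three channels and each $g>1$ the following hold.*

*(i) $\mathbb E\,q^{-t\lambda_P}\le2q^{-c(t)}$ for $0\le t\le2t_0$.*

*(ii) $\mathbb E\,q^{t\lambda_P^-}\le1+1/q$ for $0\le t\le t_*$.*

*(iii) There is a constant $M$ such that the event $\mathcal G\triangleq\{\sum_P(\theta-\lambda_P)_+^2\le Mq\}$ fails with probability at most $q^{-gq+o(q)}$.*

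*(iv) On $\mathcal G$ we have $\sum_P\lambda_P^-\le Mq/\theta$, and every non-negative vector $v$ satisfies*
$$
\langle v,\lambda\rangle\ge\theta\|v\|_1-\sqrt{Mq}\,\|v\|_2.
$$
*In particular, on $\mathcal G$, if $v\ne\mathbf 0$ and $\langle v,\lambda\rangle\le0$, then $w_{\rm p}(v)\le Mq/\theta^2$.*

*Proof:* For the BSC and the BEC, (i) and (ii) are immediate. For the AWGNC they follow from $\mathbb E\,q^{-t\lambda_P}=q^{-c(t)}$, from $q^{t\lambda_P^-}\le1+q^{-t_*\lambda_P}$, and from $c(t_*)=1$.

For (iii) we claim that $\mathbb E\,q^{\kappa(\theta-\lambda_P)_+^2}\le1+1/q$ for some constant $\kappa>0$. For the BSC and the BEC take $\kappa=(g-1)/4$. For the AWGNC take $\kappa=g$. Since $g(1-\theta)^2=1$, the values $\lambda_P<\theta$ then contribute
$$
\sqrt{gL/\pi}\int_0^\infty e^{gL(x^2-(1-\theta+x)^2)}\,dx=\frac1{2q\sqrt{\pi L}}\le\frac1q.
$$
As $(1+1/q)^n=e^{O(q)}$, Markov's inequality gives (iii) with $M=g/\kappa$.

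Part (iv) follows from $\theta\lambda_P^-\le(\theta-\lambda_P)_+^2$, from $\lambda_P\ge\theta-(\theta-\lambda_P)_+$, and from the Cauchy–Schwarz inequality. □

**Theorem 8.** *For each of the three channels and each $g>1$, we have $P_{\rm ML}=q^{-\mathsf E_{\rm ML}q+o(q)}$.*

*Proof:* On $\mathcal G$, only codewords of weight at most $Mq/\theta^2$ can cause an error. By Cor. 4 there are $q^{o(q)}$ of them. By Lemma 7(i), each causes an error with probability at most $(2q^{-c(t_0)})^{q+2}$. This proves the upper bound.

For the lower bound, fix a hyperoval. On the AWGNC it causes an error with probability $1-\Phi(\sqrt{2gL(q+2)})=q^{-gq+o(q)}$, where $\Phi$ is the standard normal distribution function. On the BSC it suffices that a fixed half of its points is flipped, and on the BEC that all its points are erased. □

**Lemma 9.** *For each of the three channels and each $g>1$, we have $P_{\rm LP}\le q^{-\mathsf E_{\rm LP}q+o(q)}$.*

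*Proof:* Put $m_0\triangleq\theta^2/(2M)$ and fix $0<\varepsilon<\min\{m_0,1\}$. By Lemma 7(iii) it suffices to bound the probability of an error on $\mathcal G$.

*Step 1: reduction to few events.* Suppose that $\mathcal G$ holds and that $\langle\omega,\lambda\rangle\le0$ for some $\omega\in\mathcal K(\mathbf H)$ with $\|\omega\|_1=q$. Take $S,R,B,u,b$ from Th. 5 and put $m\triangleq u+b$. By (a) and (b), $\|\omega\|_2^2\le(m+\varepsilon)q$. By Lemma 7(iv), $\|\omega\|_2^2\ge2m_0q$. Hence $m\ge m_0$. The same facts give
$$
\sum_{P\in B}\omega_P\lambda_P\ge\big(\theta b-\sqrt{\varepsilon M}\big)q,\qquad
\sum_{P\in R}\omega_P\lambda_P\ge-m\sum_{P\notin S}\lambda_P^-.
$$
Round $m$, $b$, and the $\omega_P$ with $P\in S$ down to multiples of $1/L$, and denote the results by primes. Since $\sum_P\lambda_P^-/L=o(q)$, we find for large $q$ that
$$
\sum_{P\in S}\omega'_P\lambda_P-m'\sum_{P\notin S}\lambda_P^-\le-\big(\theta b'-2\sqrt{\varepsilon M}\big)q. \tag{5}
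$$
The event (5) depends only on $(S,\omega',m',b')$, and not on $R$ or $B$. There are $q^{o(q)}(2L+1)^{O(q)}=q^{o(q)}$ such tuples.

*Step 2: the probability of one event.* Fix a tuple, together with one $\omega$ and one pair $(u,b)$ with $u+b\ge m_0$ from which it arises. Let $\beta$ be the largest number for which $a\triangleq\beta u$ and $h\triangleq\beta b$ satisfy
$$
a+h\le t_*\qquad\text{and}\qquad2a+h\le2t_0. \tag{6}
$$
Then $0<\beta\le t_*/m_0$. The terms on the left of (5) are independent. By Markov's inequality and Lemma 7(i) and (ii), the probability of (5) is at most
$$
q^{-\beta(\theta b'-2\sqrt{\varepsilon M})q}\cdot2^{|S|}\,q^{-\sum_{P\in S}c(\beta\omega'_P)}\cdot(1+1/q)^n. \tag{7}
$$
Removing the primes changes (7) by a factor $q^{o(q)}$.

Suppose that $u>0$. By (6) and the concavity and symmetry of $c$, we have $c(t)\ge c(a)$ on $[a,a+h]$ and $c(t)\ge t\,c(a)/a$ on $[0,a]$. So Th. 5(a) and (c) give
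$$
\sum_{P\in S}c(\beta\omega_P)\ge\frac{c(a)}u\sum_{P\in S}\min\{\omega_P,u\}\ge\big(c(a)-\beta\varepsilon\big)q.
$$
The resulting bound is trivial if $u=0$. Therefore (7) is at most
$$
q^{-(c(a)+\theta h-O(\sqrt\varepsilon))q+o(q)},
$$
where the constant in $O(\sqrt\varepsilon)$ depends only on $g$.

*Step 3: we have $c(a)+\theta h\ge\mathsf E_{\rm LP}$.* One of the inequalities in (6) is an equality, and $a\le t_0$. For the BSC and the BEC this gives $c(a)+\theta h=a+h\ge\min\{t_0,t_*\}=\mathsf E_{\rm LP}$.

For the AWGNC we have $t_0<t_*<2t_0$, and $(a,h)$ lies on the broken line with vertices
$$
(t_0,0),\qquad(2t_0-t_*,\,2t_*-2t_0),\qquad(0,t_*).
$$
The function $c(a)+\theta h$ is concave, so its minimum is attained at a vertex. As $c(2t_0-t_*)=c(t_*)=1$, its values there are
$$
c(t_0),\qquad\theta t_*+1-\theta(2t_0-t_*),\qquad\theta t_*.
$$
Put $x\triangleq\sqrt{1-1/g}$. Then $2t_0-t_*=2/(1+x)$ and $\theta\le x\le1$. So the middle value is at least $\theta t_*$, as required.

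The union bound over the tuples, followed by $\varepsilon\to0$, completes the proof. □

For the converse we use a theorem of Weiner and Szőnyi [19], stated here for the dual plane.

> If $q>16$ is even, then a binary sum of lines of weight $w<(\lfloor\sqrt q\rfloor+1)(q+1-\lfloor\sqrt q\rfloor)$ is a sum of $\lceil w/(q+1)\rceil$ lines.

It is needed only for matrices other than $\mathbf H$. It includes the classical fact that every non-zero word of $\mathcal C^\perp$ has weight at least $q+1$.

**Lemma 10.** *For each of the three channels, each $g>1$, and every parity-check matrix $\mathbf H'$ of $\mathcal C$, LP decoding with $\mathbf H'$ fails with probability at least $q^{-\mathsf E_{\rm LP}q+o(q)}$.*

*Proof:* Every codeword lies in $\mathcal K(\mathbf H')$. By Th. 8 it therefore remains to prove the lower bound $q^{-\theta t_*q+o(q)}$ for the BSC and the AWGNC.

On the BSC, exactly $q+1$ flips occur with probability $q^{-(g-1)q+o(q)}$. As in [2], let $\omega$ equal $1$ on the flipped points and $1/q$ elsewhere. Every non-zero row has weight at least $q+1$, so $\omega\in\mathcal K(\mathbf H')$. Moreover, $\langle\omega,\lambda\rangle=-1$.

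On the AWGNC we move the background to unreliable points. Fix $0<\varepsilon<\min\{1-\theta,1/3\}$ and put
$$
x\triangleq\sqrt{1-1/g},\qquad k\triangleq\lceil(\theta+5\varepsilon)q/x\rceil,\qquad F\triangleq\{P:\lambda_P\le-x\}.
$$
A point belongs to $F$ with probability $q^{-g(1+x)^2+o(1)}$, and $g(1+x)^2-1=xt_*$. Hence
$$
\Pr(|F|=k)=q^{-(\theta+5\varepsilon)t_*q+o(q)}. \tag{8}
$$
Condition on any value of $F$ of size $k$. We show that the decoder then fails with probability $1-o(1)$.

Each point outside $F$ belongs to $B\triangleq\{P\notin F:\lambda_P\le\theta+\varepsilon\}$ independently with probability $\tau=q^{-g(1-\theta-\varepsilon)^2+o(1)}$. Thus $q\tau$ grows like a positive power of $q$. Put $d\triangleq(1-\varepsilon)q\tau$.

Call a non-zero word of $\mathcal C^\perp$ *light* if its weight $w$ is less than $q^{5/4}$. By the theorem quoted above, a light word is a sum of $j$ lines, where $w-1\ge\max\{q,jq/2\}$. There are at most $n^j$ sums of $j$ lines. By the Chernoff bound, the probability that some light word has at most one point in $F$ and fewer than $d$ points in $B$ is at most
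$$
\sum_{j\ge1}n^je^{-\varepsilon^2jq\tau/4}=o(1).
$$
With probability $1-o(1)$ we also have $|B|\le(1+\varepsilon)n\tau$ and $\sum_P\lambda_P\le2n$. Assume that there is no such light word and that both inequalities hold, and put
$$
\omega\triangleq\mathbf 1_F+d^{-1}\mathbf 1_B+2q^{-5/4}\mathbf 1.
$$
A light row contains two points of $F$ or at least $d\ge2$ points of $B$. So its inequalities hold for $\mathbf 1_F+d^{-1}\mathbf 1_B$. They also hold for the all-one vector $\mathbf 1$, and hence for $\omega$. On any other non-zero row, the components other than a given one sum to at least $2-2q^{-5/4}\ge\max_P\omega_P$. Thus $\omega\in\mathcal K(\mathbf H')$. Finally,
$$
\langle\omega,\lambda\rangle\le-kx+(\theta+\varepsilon)\frac{1+\varepsilon}{1-\varepsilon}\,q+o(q)\le-\varepsilon q+o(q)<0.
$$
The claim follows from (8) as $\varepsilon\to0$. □

Lemmas 9 and 10 together give the main result.

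**Theorem 11.** *For each of the three channels and each $g>1$, we have $P_{\rm LP}=q^{-\mathsf E_{\rm LP}q+o(q)}$. No other choice of parity-check matrices for the codes $\mathcal C$ gives a larger exponent.*

For the AWGNC, the ratio $\theta t_*/g=2(1-1/\sqrt g)(1+\sqrt{1-1/g})$ is strictly increasing in $g$ and equals $1$ at $g=2$. So on the AWGNC, as on the BSC, $\mathsf E_{\rm LP}<\mathsf E_{\rm ML}$ exactly when $g<2$. The next corollary shows where the loss comes from; it should be compared with Cor. 4.

**Corollary 12.** *For every $0<\varepsilon<1$ there is a constant $C$ such that, for large $q$, at least $q^{(1-\varepsilon)q}$ edges of $\mathcal K(\mathbf H)$ have AWGNC pseudo-weight at most $Cq$.*

*Proof:* Consider the AWGNC with $g$ so close to $1$ that $\mathsf E_{\rm LP}<\varepsilon$. By Th. 11 and Lemma 7(iii), with probability at least $q^{-\varepsilon q}$ the event $\mathcal G$ holds and the decoder fails. In that case some minimal pseudo-codeword has $\langle\omega,\lambda\rangle\le0$, and its pseudo-weight is at most $Mq/\theta^2$. For a fixed $\omega$, this inequality has probability at most $q^{-gw_{\rm p}(\omega)}\le q^{-q}$. □

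## 4 The Influence of Non-Codeword Minimal Pseudo-Codewords

Equal exponents leave room for a factor $q^{o(q)}$ between $P_{\rm LP}$ and $P_{\rm ML}$. To remove it we need two auxiliary facts. An *odd secant* of a point set is a line that meets it in an odd number of points, and a *tangent* is a line that meets it once. The following inequality underlies the work of Weiner and Szőnyi [19]; we include a proof for completeness.

**Lemma 13.** *If a point set in $\operatorname{PG}(2,q)$, $q$ even, has $D$ odd secants, and $r$ of them pass through a given point, then $r(q+1-r)\le D$.*

*Proof:* We may assume that $1\le r\le q$. In the dual plane, the odd secants form the support of a binary sum of lines, and the given point becomes a line with $r$ points of this support. Choose affine coordinates in which this line is $X=0$ and its point at infinity is outside the support. On the affine plane the sum of lines is given by a polynomial $f(X,Y)$ of degree at most $q-1$ with values in $\{0,1\}$.

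Since $\sum_{y\in\mathbb F_q}y^i=0$ for $0\le i<q-1$, the polynomial $\sigma_j(X)\triangleq\sum_yf(X,y)y^j$ has degree at most $j$. So the determinant of $(\sigma_{i+j}(X))_{0\le i,j<r}$ has degree at most $r(r-1)$. At $X=0$ it is the square of a non-zero Vandermonde determinant. At $X=x$ the matrix has rank at most $r_x\triangleq|\{y:f(x,y)=1\}|$, so the determinant vanishes there to order at least $r-r_x$. Hence $qr-D\le\sum_x(r-r_x)\le r(r-1)$. □

**Lemma 14.** *There is an absolute constant $\rho>0$ such that, for large $q$, every minimal pseudo-codeword with $w_{\rm p}(\omega)\le(1+\rho)q$ is a multiple of a codeword.*

*Proof:* In this proof the implied constants are absolute, $\rho$ is sufficiently small, and $q\ge1/\rho$. Scale $\omega$ so that $\|\omega\|_1=q$. Then $\omega_P<1$ and $\sum_P\omega_P(1-\omega_P)\le\rho q$. So $A\triangleq\{P:\omega_P\ge1/2\}$ satisfies $\|\omega-\mathbf 1_A\|_1\le2\rho q$. By (1), every tangent $\ell$ of any set $X$ satisfies
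$$
\sum_{P\in\ell}|\omega_P-\mathbf 1_X(P)|\ge1. \tag{9}
$$
Hence $A$ has $O(\rho q^2)$ tangents. If $n_j$ lines meet $A$ in $j$ points, then double counting gives $\sum_jj(j-2)n_j=|A|(|A|-q-2)=O(\rho q^2)$. So $A$ has $O(\rho q^2)$ odd secants.

Starting from $A$, switch the membership of a point whenever it lies on more than $(q+1)/2$ odd secants. By Lemma 13 such a point lies on $q-O(\rho q)$ of them, so each switch reduces their number by at least $q/2$. After $O(\rho q)$ switches we reach a set $X$ with $\|\omega-\mathbf 1_X\|_1=O(\rho q)$ and with $D=O(\rho q^2)$ odd secants, for which no switch applies. By Lemma 13, each point is on at most $2D/(q+1)=O(\rho q)$ odd secants. By the same lemma, each point is then on at most $r_0=(1+O(\rho))D/q$ of them.

Let $D_1$ be the number of tangents of $X$. Counting incidences gives
$$
D_1+3(D-D_1)\le|X|\,r_0\le(1+O(\rho))D,
$$
so $D_1\ge D/2$. On the other hand, (9) gives $D_1\le r_0\|\omega-\mathbf 1_X\|_1=O(\rho)D$. Hence $D=0$, and $\mathbf 1_X$ is a non-zero codeword.

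Since $|X|=q+O(\rho q)$, each $P\in X$ is on at least $q/3$ lines with exactly two points of $X$, and each $P\notin X$ is on at least $q/3$ lines that miss $X$. On each such line, (1) gives
$$
|\omega_P-\mathbf 1_X(P)|\le\sum_{Q\in\ell\setminus P}|\omega_Q-\mathbf 1_X(Q)|.
$$
Summing over these lines shows that $|\omega_P-\mathbf 1_X(P)|=O(\rho)\le1/10$ for all $P$.

Every inequality in (1) that is strict for $\mathbf 1_X$ is now strict for $\omega$. Indeed, $\omega_P>0$ on $X$, and if $\ell\setminus P$ contains two points of $X$, then $\omega(\ell\setminus P)>1>\omega_P$. Thus $\omega-t\mathbf 1_X\in\mathcal K(\mathbf H)$ for small $t>0$. As $\omega$ spans an edge, it is a multiple of $\mathbf 1_X$. □

By Cor. 12, Lemma 14 leaves a great many minimal pseudo-codewords to be dealt with. We control them all at once by applying Th. 11 to a noisier channel.

**Theorem 15.** *On the AWGNC with $g>2$, and on the BEC with $g>1$, there is a constant $\gamma=\gamma(g)>0$ such that for large $q$*
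$$
1\le P_{\rm LP}/P_{\rm ML}\le1+q^{-\gamma q}.
$$

*Proof:* Let $\Omega$ be the set of minimal pseudo-codewords with $\|\omega\|_1=1$ that are not multiples of codewords. Let $P_\Omega(g)$ be the probability that $\langle\omega,\lambda\rangle\le0$ for some $\omega\in\Omega$. Then $P_{\rm ML}\le P_{\rm LP}\le P_{\rm ML}+P_\Omega(g)$. By Th. 8 it suffices to show that $P_\Omega(g)\le q^{-g^+q+o(q)}$ for some $g^+>g$.

For the AWGNC write $\lambda=\mathbf 1-\mathbf z/\sqrt{2gL}$ with $\mathbf z$ standard Gaussian, and put $G(\mathbf z)\triangleq\max_{\omega\in\Omega}\langle\omega,\mathbf z\rangle$. Then $P_\Omega(g)=\Pr(G\ge\sqrt{2gL})$. By Th. 11 for $g=2$, the set $\{G<\sqrt{4L}\}$ has Gaussian measure at least $\Phi(z_0)$, where $z_0=(1-o(1))\sqrt{4qL}$.

By Lemma 14, $G$ has Lipschitz constant at most $((1+\rho)q)^{-1/2}$. So $G<\sqrt{2gL}$ at all points whose distance from this set is less than
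$$
z_1\triangleq\big(\sqrt{2gL}-\sqrt{4L}\big)\sqrt{(1+\rho)q}.
$$
The Gaussian isoperimetric inequality [20] states that the $z_1$-neighborhood of a set of measure at least $\Phi(z_0)$ has measure at least $\Phi(z_0+z_1)$. Hence $P_\Omega(g)\le e^{-(z_0+z_1)^2/2}$, and we may take
$$
g^+=\big(\sqrt2+(\sqrt g-\sqrt2)\sqrt{1+\rho}\,\big)^2>g.
$$

For the BEC fix $1<g'<g$. By Lemma 14, every $\omega\in\Omega$ has $|\operatorname{supp}(\omega)|\ge w_{\rm p}(\omega)>(1+\rho)q$. So every erasure pattern counted by $P_\Omega$ has more than $(1+\rho)q$ points. Comparing the probability of each such pattern under $g$ and under $g'$ gives
$$
P_\Omega(g)\le q^{-(g-g')(1+\rho)q}\,(1-q^{-g'})^{-n}\,P_\Omega(g').
$$
The middle factor is $e^{o(q)}$, and $P_\Omega(g')\le q^{-g'q+o(q)}$ by Th. 11. So we may take $g^+=g+\rho(g-g')$. □

## 5 Conclusions

For $g>1$ we have determined the error exponents of LP and ML decoding of the codes from $\operatorname{PG}(2,2^s)$ on the AWGNC, the BSC, and the BEC. The expectation of [2] that LP decoding is close to ML decoding holds in a strong form on the BEC, and on the AWGNC for $g>2$. It fails on the AWGNC and the BSC for $1<g<2$. In that range the LP exponent is attained by completions of unstructured error patterns, and redundant parity checks do not remove them.

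Several questions remain. For the BSC with $g\ge2$, and for the AWGNC at $g=2$, we have shown that the exponents agree, but not that $P_{\rm LP}/P_{\rm ML}\to1$. The approximation argument in Lemma 3 gives no useful bound on the terms $o(q)$, so our results say nothing about a particular small $q$. Finally, LP decoding and message-passing decoding fail on the same erasure patterns, so our BEC results apply to both. It would be interesting to find the exponent of message-passing decoding on the other two channels.
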